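# Stable Spectral Localization: The Sharp Geometry of Near-Saturated Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

When the fractional dimensionalities of $n$ features in $m$ dimensions sum to exactly $m$, the features form mutually orthogonal tight frames. Trained models meet this hypothesis only approximately. We determine, up to an absolute constant and for all $m\ge2$, $n$ and $\varepsilon$, how far a weight matrix of total dimensionality at least $(1-\varepsilon)m$ can be from such a geometry. With $k=\min(m,n-m)$, the worst-case relative distance has order
$$\sqrt\varepsilon+\min\{(k\varepsilon)^{1/4},\ (k\varepsilon/m)^{1/6},\ (k/m)^{1/2}\}.$$
In particular it is $O(\varepsilon^{1/6})$, with no assumption on size, feature norms, conditioning or spectral gaps. We also bound $\varepsilon$ using only first-order stationarity. It follows that every critical point of a loss that depends non-degenerately on the dimensionalities alone is exactly saturated. For the sparse ReLU toy model with trainable output gains, we obtain an explicit bound on the defect at critical points in terms of feature coherence.

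## 1. Introduction

A network in superposition stores $n$ features as the columns $W_i$ of a matrix $W\in\mathbb R^{m\times n}$, typically with $n>m$. Elhage et al. (2022) measure the share of a dimension held by feature $i$ by its *fractional dimensionality*
$$D_i=\frac{\|W_i\|^4}{\sum_j (W_i^\top W_j)^2}.$$
These shares sum to at most $m$, and equality is rigid. The Spectral Localization theorem of Ivanov et al. (2026, Theorem 1) says that if $\sum_iD_i=m$, then each feature is an eigenvector of the frame operator $F=WW^\top$. The features then split into orthogonal tight frames, a structure also obtained by Scherlis et al. (2022).

Two things stand between this theorem and a trained model.

- **Saturation is approximate.** Experiments give $\sum_iD_i=(1-\varepsilon)m$ with $\varepsilon$ small but positive. For this case Ivanov et al. show that features with large individual slack carry little total leverage. That estimate does not produce clusters, orthogonal subspaces or tight frames.
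- **Saturation is assumed.** It says that $W$ is a global maximizer of $\sum_iD_i$, whereas gradient descent seeks a critical point of a different function.

We settle the first issue up to constants, and the second for a class of losses.

**This paper makes three contributions.**

- Every near-saturating matrix is close to an exactly localized matrix of the same rank, with an explicit bound (Theorem 1). The case $\varepsilon=0$ is the Spectral Localization theorem.
- The bound is optimal up to an absolute constant, simultaneously in $m$, $n$ and $\varepsilon$ (Theorem 2).
- Stationarity controls the defect (Theorem 3). The global maximum in the Spectral Localization theorem can therefore be replaced by an arbitrary critical point (Corollary 4). Under explicit conditions, near-saturation can also be derived for a ReLU autoencoder (Corollary 5).

The closest technical precedent is the theory of almost commuting matrices (Glebsky, 2010; Filonov and Kachkovskiy, 2010; Bansil and Kachkovskiy, 2026). We take from it the idea of cutting a spectrum into bands. Appendix D gives a comparison.

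## 2. Motivating Stability

Two examples suggest what a stable theorem should say.

**2.1. A Tilted Pair**

Take two unit vectors in $\mathbb R^2$ with inner product $t>0$. Each has $D_i=1/(1+t^2)$, so $\varepsilon\le t^2$. The eigenvalues of $F$ are $1\pm t$, and each feature places the fractions $(1\pm t)/2$ of its squared norm on the two eigenspaces. As $t\to0$ the defect vanishes, yet both features become evenly split.

Concentration on a single eigenspace of $F$ is therefore unstable. A rotation of size $O(t)$, however, makes the pair orthogonal. So we ask how far the *weights* must move to become localized.

**2.2. A Slowly Growing Chain**

The following heuristic is made rigorous in Appendix B. Arrange a tight frame along a line so that only neighbors overlap, and let the scale of the features drift by $\delta$ per step. Each feature sees an almost constant frame operator, so $\varepsilon\approx\delta^2$.

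To localize the chain, cut it into runs of length $p$ and flatten the scale on each run. The squared displacement per feature is about $1/p$ for cutting and $(p\delta)^2$ for flattening. The best choice of $p$ gives $\delta^{2/3}$, which is a distance of $\varepsilon^{1/6}$. Small local errors can thus add up to a much larger global one.

## 3. Tools for Arbitrary Weights

Throughout, $W\in\mathbb R^{m\times n}$ has rank $m$ and nonzero columns. Any nonzero matrix reduces to this case by deleting zero columns and restricting to its image. Put
$$M=W^\top W,\qquad F=WW^\top,\qquad \kappa_i=\frac{W_i^\top FW_i}{\|W_i\|^2}=\frac{(M^2)_{ii}}{M_{ii}},\qquad K=\operatorname{diag}(\kappa_i),$$
so that $D_i=\|W_i\|^2/\kappa_i$. The matrix $U=F^{-1/2}W$ has orthonormal rows, and $P=U^\top U$ is the projector onto the row space of $W$. The leverage scores $\ell_i=P_{ii}$ sum to $m$. We write
$$\Delta=m-\sum_iD_i,\qquad \varepsilon=\Delta/m,\qquad k=\min(m,n-m).$$

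**Localized matrices:** Call $W'\in\mathbb R^{m\times n}$ *localized* if $F'W'=W'K'$ for some positive diagonal $K'=\operatorname{diag}(\kappa_i')$, where $F'=W'W'^\top$. Zero columns are allowed in $W'$ and have dimensionality $0$.

Columns with different values of $\kappa_i'$ are orthogonal. Those sharing a value $\lambda$ form a tight frame for their span, with constant $\lambda$. Each column has dimensionality $\|W_i'\|^2/\kappa_i'$, which is also its leverage, so the total dimensionality is $\operatorname{rank}W'$.

**Distance:** We measure the relative displacement of each feature, weighted by the capacity it holds:
$$d(W,W')^2=\frac1m\sum_iD_i\,\frac{\|W_i-W_i'\|^2}{\|W_i\|^2}=\frac1m\big\|(W-W')K^{-1/2}\big\|_F^2.$$
This quantity is scale invariant. When $F$ has bounded condition number, $d(W,W')$ is comparable to $\|W-W'\|_F/\|W\|_F$.

**Interference graph:** Give the pair $\{i,j\}$ the weight $P_{ij}^2$. Since $P^2=P$, the total weight is
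$$\sum_{i<j}P_{ij}^2=\frac12\sum_i\ell_i(1-\ell_i)\le\frac k2. \tag{3.1}$$
The *cut* of a partition of the features is the total weight of the pairs it separates. For $Z=\operatorname{diag}(z)$, the Dirichlet energy of $z$ is
$$\mathcal E_P(z):=\sum_{i<j}P_{ij}^2(z_i-z_j)^2=\tfrac12\|PZ-ZP\|_F^2=\|PZ(I-P)\|_F^2. \tag{3.2}$$
This identity holds for every orthogonal projector, and $\mathcal E_{I-P}=\mathcal E_P$.

The first lemma shows that a small defect forces $\log\kappa_i$ to vary slowly on this graph.

**Lemma 3.1 (Defect as Energy).** *For every $i$,*
$$\ell_i-D_i=\min_{t\in\mathbb R}\|(I-tF)U_i\|^2=\|(I-F/\kappa_i)U_i\|^2=\sum_j\Big(P_{ij}-\frac{M_{ij}}{\kappa_i}\Big)^2. \tag{3.3}$$
*Moreover, with $t_{ij}=\min\{|\log(\kappa_i/\kappa_j)|,1\}$,*
$$\sum_{i<j}P_{ij}^2t_{ij}^2\le3\Delta. \tag{3.4}$$

*Proof.* We have $\|(I-tF)U_i\|^2=\ell_i-2tM_{ii}+t^2\kappa_iM_{ii}$. This is minimized at $t=1/\kappa_i$, with value $\ell_i-D_i$. The isometry $U^\top$ sends $U_i$ to $Pe_i$ and $FU_i$ to $Me_i$, which proves (3.3).

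Let $r_{ij}=P_{ij}-M_{ij}/\kappa_i$. Symmetry of $P$ and $M$ gives $\kappa_ir_{ij}-\kappa_jr_{ji}=(\kappa_i-\kappa_j)P_{ij}$. By Cauchy–Schwarz, with $y=\log(\kappa_i/\kappa_j)$,
$$r_{ij}^2+r_{ji}^2\ge P_{ij}^2\frac{(\kappa_i-\kappa_j)^2}{\kappa_i^2+\kappa_j^2}=P_{ij}^2\Big(1-\frac1{\cosh y}\Big)\ge P_{ij}^2\frac{y^2}{2+y^2}\ge\frac{P_{ij}^2t_{ij}^2}3.$$
Sum over $i<j$ and use $\sum_{i,j}r_{ij}^2=\Delta$. ∎

The second lemma turns any partition into a localized matrix without losing rank.

**Lemma 3.2 (Rounding).** *Fix a partition of the features and $0\le h\le1$. Let $\kappa_i'>0$ be constant on each part, with $|\log(\kappa_i'/\kappa_i)|\le h$ for all $i$. Then some $W'$ of rank $m$ satisfies $F'W'=W'K'$ and*
$$d(W,W')\le\sqrt\varepsilon+2\sqrt{\mathrm{cut}/m}+h.$$

*Proof.* Let $\tilde P$ be the block-diagonal part of $P$ for the partition. Its eigenvalues $\nu_j$ lie in $[0,1]$ and sum to $m$. Hence the $m$ largest have sum at least
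$$\sum_j\nu_j^2=\|\tilde P\|_F^2=m-2\,\mathrm{cut}.$$
Choose an orthonormal eigenbasis of $\tilde P$ in which each vector is supported on one part. Let $P'$ project onto $m$ of these vectors with the largest eigenvalues. Then $P'$ is block diagonal, so it commutes with $K'$, and
$$\operatorname{tr}(PP')=\operatorname{tr}(\tilde PP')\ge m-2\,\mathrm{cut}.$$

Write $P'=U'^\top U'$, where $U'\in\mathbb R^{m\times n}$ has orthonormal rows. By the polar decomposition, we may multiply $U'$ on the left by an orthogonal matrix so that $U'U^\top$ is positive semidefinite. Its eigenvalues are at most $1$, so $\operatorname{tr}(U'U^\top)\ge\|U'U^\top\|_F^2=\operatorname{tr}(PP')$. Thus
$$\|U-U'\|_F^2=2m-2\operatorname{tr}(U'U^\top)\le4\,\mathrm{cut}.$$

Set $W'=U'K'^{1/2}$. It has rank $m$, and $F'W'=U'K'P'K'^{1/2}=W'K'$. Finally,
$$(W-W')K^{-1/2}=(WK^{-1/2}-U)+(U-U')+U'\big(I-(K'K^{-1})^{1/2}\big).$$
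Column $i$ of the first term is $((F/\kappa_i)^{1/2}-I)U_i$. Since $|\sqrt x-1|\le|x-1|$, (3.3) bounds the Frobenius norm of that term by $\sqrt\Delta$. The last term has norm at most $(e^{h/2}-1)\sqrt m\le h\sqrt m$. ∎

The third lemma supplies the partition. It is proved in Appendix A.

**Lemma 3.3 (Band Partition).** *Let $k\ge1$ and $0<h\le1$. There is a partition on each part of which $\log\kappa_i$ varies by at most $3h/2$, and for which*
$$\mathrm{cut}\le\min\Big\{\frac{5\sqrt{k\Delta}}h,\ \frac{36k\Delta}{h^2}\Big\}.$$

## 4. Localization Without Exact Saturation

We first bound the distance to localization by the defect (Theorem 1) and show that the bound is sharp (Theorem 2). We then bound the defect at critical points (Theorem 3) and apply this to two families of losses.

### 4.1. Near-Saturation Is Near-Localization

Define
$$h(m,n,\varepsilon)=\min\big\{(k\varepsilon)^{1/4},\ (k\varepsilon/m)^{1/6},\ (k/m)^{1/2}\big\}\le\varepsilon^{1/6}.$$

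**Theorem 1 (Stable Spectral Localization).** *Suppose $\sum_iD_i=(1-\varepsilon)m$, and let $h=h(m,n,\varepsilon)$. There is a matrix $W'$ of rank $m$ such that, for every $i$,*
$$F'W_i'=\kappa_i'W_i'\qquad\text{with}\qquad e^{-h}\kappa_i\le\kappa_i'\le e^h\kappa_i,$$
*and*
$$d(W,W')\le\sqrt\varepsilon+13h\le14\,\varepsilon^{1/6}.$$

*Proof.* By Lemma 3.2, it suffices to find a partition with $\mathrm{cut}\le36mh^2$, together with admissible values $\kappa_i'$.

If $h=0$ or $h=(k/m)^{1/2}$, take the level sets of $\kappa_i$ and put $K'=K$. When $\varepsilon=0$, the cut vanishes by (3.4). When $h=(k/m)^{1/2}$, which includes the case $k=0$, the cut is at most $k/2=mh^2/2$ by (3.1).

Otherwise apply Lemma 3.3. On each part, let $\log\kappa_i'$ be the midpoint of the range of $\log\kappa_i$.

- If $h^4=k\varepsilon$, then $\mathrm{cut}\le36k\Delta/h^2=36mh^2$.
- If $h^6=k\varepsilon/m$, then $\sqrt{k\Delta}=mh^3$, so $\mathrm{cut}\le5mh^2$. ∎

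For $\varepsilon=0$ we get $W'=W$, which is the theorem of Ivanov et al. For $\varepsilon>0$, the matrix $W'$ is an orthogonal sum of tight frames that saturates capacity exactly. Their projective linearity law also persists for every feature of the original matrix: if $i$ is assigned to the frame with constant $\lambda$, then $D_i$ is within a factor $e^h$ of $\|W_i\|^2/\lambda$.

Every term in the bound is needed (proof in Appendix B).

**Theorem 2 (Sharpness).** *For all $n\ge m\ge2$ and $0<\varepsilon\le1$, there is $W\in\mathbb R^{m\times n}$ with nonzero columns, $I\preceq F\preceq2I$ and $\sum_iD_i\ge(1-\varepsilon)m$, such that every localized $W'$, of any rank, satisfies*
$$d(W,W')\ge10^{-3}\big(\sqrt\varepsilon+h(m,n,\varepsilon)\big).$$

These examples are well conditioned, so the lower bound also holds, up to a constant, in the ordinary relative Frobenius distance. For $k\ge1$ the two theorems give four regimes.

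| Defect | Order of the worst-case distance |
|---|---|
| $\varepsilon\le 1/(km^2)$ | $(k\varepsilon)^{1/4}$ |
| $1/(km^2)\le\varepsilon\le(k/m)^2$ | $(k\varepsilon/m)^{1/6}$ |
| $(k/m)^2\le\varepsilon\le k/m$ | $(k/m)^{1/2}$ |
| $k/m\le\varepsilon\le1$ | $\varepsilon^{1/2}$ |

Without superposition ($n=m$), the order is $\sqrt\varepsilon$. A single extra feature lowers the exponent at small $\varepsilon$ to $1/4$. For $n\ge2m$, the order is $\min\{(m\varepsilon)^{1/4},\varepsilon^{1/6}\}$, however large $n$ is.

### 4.2. Stationarity Controls the Defect

Consider a tied autoencoder with a trainable gain $g_i$ on each output. Its loss has the form $\mathcal L(GM)$, where $G=\operatorname{diag}(g)$ and $\mathcal L$ is a function on $n\times n$ matrices.

**Theorem 3 (Stationary Saturation).** *Let $\mathcal L$ be differentiable at $GM$, and let $(W,g)$ be a critical point of $(W,g)\mapsto\mathcal L(GW^\top W)$. Put $\Psi=G\,\nabla\mathcal L(GM)$. Then, for every $B=\operatorname{diag}(\beta_i)$,*
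$$\sum_i\beta_i^2(\ell_i-D_i)\le\big\|\Psi-B(I-K^{-1}M)\big\|_F^2.$$

*Proof.* Put $T=BK^{-1}$, $R=\Psi-(B-TM)$ and $C=MT-TM$. Then $C$ is antisymmetric and
$$\Psi+\Psi^\top=2(B-MT)+C+R+R^\top. \tag{4.1}$$
Stationarity in $W$ says that $W(\Psi+\Psi^\top)=0$. So both $M$ and $P$ annihilate (4.1) from the left.

Stationarity in $g$ implies that each row of $\Psi$ is orthogonal to the corresponding row of $M$. The same holds for $B-TM$, by the definition of $\kappa_i$, and hence for $R$. In the Frobenius inner product, this gives
$$\langle TM,R\rangle=\langle MT,R^\top\rangle=\langle MT,B-MT\rangle=0.$$
Pair (4.1) with $MT$, whose antisymmetric part is $C/2$. We obtain
$$0=\langle MT,C\rangle+\langle MT,R\rangle=\tfrac12\|C\|_F^2+\langle C,R\rangle=\tfrac12\|C\|_F^2+\tfrac12\langle C,R-R^\top\rangle.$$
Therefore $\|C\|_F\le\|R-R^\top\|_F$.

Now multiply (4.1) by $P$. Symmetric and antisymmetric matrices are orthogonal, so
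$$4\|P(B-MT)\|_F^2\le\|C\|_F^2+\|R+R^\top\|_F^2\le4\|R\|_F^2.$$
By (3.3), column $i$ of $P(B-MT)=(P-MK^{-1})B$ has squared norm $\beta_i^2(\ell_i-D_i)$. ∎

The right-hand side vanishes, for a suitable $B$, when the loss depends on the weights only through the dimensionalities.

**Corollary 4 (Stationary Localization).** *Let $\phi$ be differentiable at $(D_1,\dots,D_n)$, with all partial derivatives nonzero there. If $W$ is a critical point of $W\mapsto\phi(D_1(W),\dots,D_n(W))$, then $\sum_iD_i=m$ and $FW_i=\kappa_iW_i$ for all $i$.*

*Proof.* Let $\mathcal L(A)=\phi\big((A_{ii}^2/\sum_jA_{ij}^2)_i\big)$. This function is invariant under rescaling rows, so $(W,\mathbf 1)$ is a critical point in the sense of Theorem 3. Differentiation gives $\nabla\mathcal L(M)=B(I-K^{-1}M)$ with $\beta_i=2\,\partial_i\phi/\kappa_i\ne0$. Hence $\ell_i=D_i$ for all $i$, and (3.3) gives $FW_i=\kappa_iW_i$. ∎

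Taking $\phi=\sum_iD_i$ shows that every rank-$m$ critical point of the total dimensionality is a global maximum. Arbitrary positive importance weights are covered as well.

The ReLU loss is not a function of the $D_i$ alone. But when a feature has many small overlaps, its interference is nearly Gaussian, and the right-hand side of Theorem 3 is small.

Let the $x_i$ be independent, equal to $0$ with probability $S<1$ and uniform on $[0,1]$ otherwise. Let $\sigma^2$ be their variance. For importances $I_i>0$, define
$$L(W,g,b)=\sum_iI_i\,\mathbb E\big(x_i-\operatorname{ReLU}(z_i)\big)^2,\qquad z_i=g_i(Mx)_i+b_i.$$
Freezing $g=\mathbf 1$ gives the toy model of Elhage et al. The signal gain, coherence and active error of feature $i$ are
$$u_i=g_iM_{ii},\qquad \mu_i=\max_{j\ne i}\frac{|M_{ij}|}{M_{ii}},\qquad \rho_i=\mathbb E\big[(x_i-z_i)^2\mathbf 1\{z_i>0\}\big].$$

**Corollary 5 (ReLU Near-Saturation).** *At every critical point $(W,g,b)$ of $L$ with positive gains,*
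$$\sum_i(I_ig_i)^2\rho_i^2\,(\ell_i-D_i)\le\sigma^2\sum_i(I_ig_i)^2(2+u_i)^2\mu_i^2.$$
*In particular, if $I_ig_i/(I_jg_j)$, $u_i$ and $\sigma/\rho_i$ are at most $\Lambda$ for all $i,j$, then*
$$\varepsilon\le\Lambda^4(2+\Lambda)^2\,\frac1m\sum_i\mu_i^2.$$

The proof is in Appendix C. By Theorem 1, such a critical point lies within $O_\Lambda\big((n/m)^{1/6}\max_i\mu_i^{1/3}\big)$ of an orthogonal sum of tight frames. Neither symmetry nor minimality of the critical point is assumed.

## 5. Limitations and Conclusion

Spectral localization survives a capacity defect, provided it is read as closeness of the weights to a localized matrix. The worst-case distance is now known up to an absolute constant, and it reflects the cost of cutting and flattening a chain of slowly varying features.

The constants are not optimized, and $14\varepsilon^{1/6}$ is numerically informative only for very small $\varepsilon$. For a given model, Lemma 3.2 provides a sharper bound from the actual cut. Our distance is a capacity-weighted average, so a few features may move far, and norms need not be preserved.

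Corollary 5 uses stationarity in the gains, and so does not cover the toy model with frozen gains. It is useful at low coherence, and we do not prove that training reaches that regime. These two questions remain open.

## 6. Impact Statement

This is theoretical work on the geometry of learned representations. It indicates how much geometric information a measured capacity can certify. We foresee no direct societal risk.

# Appendix

## A. Band Partitions

*Proof of Lemma 3.3.* By (3.4), (3.1) and Cauchy–Schwarz,
$$E_2:=\sum_{i<j}P_{ij}^2t_{ij}^2\le3\Delta,\qquad E_1:=\sum_{i<j}P_{ij}^2t_{ij}\le\sqrt{3k\Delta/2}.$$
Fold the logarithmic scale by setting $z_i=\operatorname{dist}(\log\kappa_i,2h\mathbb Z)\in[0,h]$. Then $|z_i-z_j|\le t_{ij}$.

For $s\in J=[h/4,3h/4]$, the set $\{y:\operatorname{dist}(y,2h\mathbb Z)\le s\}$ and its complement divide $\mathbb R$ into alternating intervals, with lengths between $h/2$ and $3h/2$. Partition the features according to the interval containing $\log\kappa_i$.

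If a pair is separated, then either $z_i$ and $z_j$ lie on opposite sides of $s$, or a whole interval lies between $\log\kappa_i$ and $\log\kappa_j$. In the second case $t_{ij}\ge h/2$. Therefore
$$\mathrm{cut}\le c(s)+\min\{2E_1/h,\ 4E_2/h^2\},\qquad c(s):=\sum_{(i,j):\,z_i\le s<z_j}P_{ij}^2. \tag{A.1}$$
Choose $s\in J$ to minimize the step function $c$. We bound this minimum in two ways.

*Averaging over all thresholds.* As in the proof of Cheeger's inequality,
$$\int_Jc(s)\,ds\le\sum_{i<j}P_{ij}^2|z_i-z_j|\le E_1.$$
Hence $\min_Jc\le2E_1/h$, and (A.1) gives $\mathrm{cut}\le4E_1/h\le5\sqrt{k\Delta}/h$.

*Avoiding $k$ bad thresholds.* One of $P$ and $I-P$ has rank $k$. Write it as $V^\top V$, where $V\in\mathbb R^{k\times n}$ has orthonormal rows. Let $Y=\operatorname{diag}(y)$, and let $X$ be any $k\times k$ matrix. Splitting the rows of $VY-XV$ along $V^\top V$ and its complement, (3.2) gives
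$$\|VY-XV\|_F^2=\mathcal E_P(y)+\|VYV^\top-X\|_F^2. \tag{A.2}$$
Rotate $V$ so that $V\operatorname{diag}(z)V^\top=\operatorname{diag}(\xi_1,\dots,\xi_k)$. Then (A.2) yields
$$\sum_{a,i}V_{ai}^2(z_i-\xi_a)^2=\mathcal E_P(z)\le E_2.$$
Apply (A.2) again, with $y_i=\mathbf 1\{z_i\le s\}$ and $X=\operatorname{diag}(\mathbf 1\{\xi_a\le s\})$. This gives
$$c(s)\le\sum_{a,i}V_{ai}^2\,\big|\mathbf 1\{z_i\le s\}-\mathbf 1\{\xi_a\le s\}\big|.$$

Let $\gamma=h/(8k)$, and let $J'$ consist of the points of $J$ at distance at least $\gamma$ from every $\xi_a$. Then $|J'|\ge h/4$. The thresholds in $J'$ that separate $z_i$ from $\xi_a$ have measure at most
$$(|z_i-\xi_a|-\gamma)_+\le\frac{(z_i-\xi_a)^2}{4\gamma}.$$
So $\int_{J'}c\le2kE_2/h$, and $\min_Jc\le8kE_2/h^2$. By (A.1), $\mathrm{cut}\le(8k+4)E_2/h^2\le36k\Delta/h^2$. ∎

## B. Extremal Geometries

This appendix proves Theorem 2. We use two elementary facts.

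First, *cloning* a column means replacing it by $N$ copies scaled by $N^{-1/2}$. This changes neither $F$ nor $\sum_iD_i$.

Second, if $F\succeq I$ and $A=\operatorname{diag}(a_i)\succeq I$, then taking $t=1/a_i$ in (3.3) gives
$$\Delta\le\|FW-WA\|_F^2. \tag{B.1}$$

### B.1. What a Nearby Localized Matrix Forces

Suppose $I\preceq F\preceq2I$. Let $W'$ be localized, and put $\eta=\|W-W'\|_F^2$. Since $\kappa_i\le2$,
$$d(W,W')^2\ge\eta/(2m). \tag{B.2}$$
Let $Q_i$ be the orthogonal projector onto $\ker(F'-\kappa_i'I)$. Let $\operatorname{clip}(x)$ be the point of $[1,2]$ nearest to $x$. Put $\bar\kappa_i=\operatorname{clip}(\kappa_i')$ and $\bar K=\operatorname{diag}(\bar\kappa_i)$.

**Lemma B.1.** *We have $\sum_i\|W_i-Q_iW_i\|^2\le\eta$ and $\|FW-W\bar K\|_F^2\le49\eta$. In particular, $\Delta\le49\eta$.*

*Proof.* The first claim holds because $W_i'$ lies in the range of $Q_i$.

Let $H,H'$ be symmetric matrices with orthonormal eigenpairs $(\lambda_a,v_a)$ and $(\lambda_b',v_b')$. For any function $f$,
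$$\|f(H)-f(H')\|_F^2=\sum_{a,b}\big(f(\lambda_a)-f(\lambda_b')\big)^2\langle v_a,v_b'\rangle^2.$$
This gives the standard bound $\|f(H)-f(H')\|_F\le\operatorname{Lip}(f)\,\|H-H'\|_F$. Apply it to $H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$, its analogue $H'$, and the $2\sqrt2$-Lipschitz function $f(x)=\operatorname{clip}(x^2)$. The upper left blocks give
$$\|F-\operatorname{clip}(F')\|_F\le4\sqrt\eta.$$

Let $\tilde W$ have columns $Q_iW_i$. Projectors belonging to different values of $\kappa_i'$ have orthogonal ranges, and every partial sum of the $W_iW_i^\top$ is at most $2I$. Hence $\tilde W\tilde W^\top\preceq2I$. Also $\operatorname{clip}(F')\tilde W=\tilde W\bar K$, so $\|F\tilde W-\tilde W\bar K\|_F\le4\sqrt{2\eta}$.

Since $\|F-\bar\kappa_iI\|_{\rm op}\le1$, replacing $\tilde W$ by $W$ adds at most $\sqrt\eta$. As $4\sqrt2+1<7$, the second claim follows. The third follows from (B.1). ∎

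### B.2. Tilted Pairs

Let $t=\sqrt\varepsilon/3$. In mutually orthogonal planes, place $\lfloor m/2\rfloor$ pairs with Gram matrix $\frac32\begin{pmatrix}1&t\\t&1\end{pmatrix}$. Add an orthogonal unit vector if $m$ is odd, and clone a column to reach $n$ columns. Then $I\preceq F\preceq2I$ and
$$\Delta=2\lfloor m/2\rfloor\frac{t^2}{1+t^2}\in\Big[\frac{m\varepsilon}{15},\ \frac{m\varepsilon}9\Big].$$
Lemma B.1 and (B.2) give $d(W,W')^2\ge\varepsilon/1470$ for every localized $W'$. Hence
$$d(W,W')\ge\sqrt\varepsilon/39. \tag{B.3}$$
This proves Theorem 2 when $k=0$.

### B.3. Chains

Assume $k\ge1$. Put $q=\max(k,2)$, $\theta=q/m$ and $\zeta=1/(8\theta)$. Then $q\le m$, $q-1\le n-m$ and $\zeta\ge1/8$.

**Lemma B.2 (Chain Frame).** *Let $0<w\le1/4$. There exist a matrix $V\in\mathbb R^{m\times n}$ with orthonormal rows and nonzero columns, a partition of the columns into cells $G_1,\dots,G_q$, and positive weights $\pi_i$ summing to $1$ on each cell, such that $\Pi=V^\top V$ satisfies:*

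1. *$\Pi_{ij}^2=w\pi_i\pi_j$ when $i$ and $j$ lie in consecutive cells;*
2. *$\Pi_{ij}=0$ when their cells are two or more apart;*
3. *$\Pi_{ii}\ge\zeta\pi_i$ for all $i$.*

*Proof.* Begin with $n_0=m+q-1\le n$ indices. Let $r=\lfloor n_0/(2q-1)\rfloor$, so that $r\ge1$ and $r\ge m/(4q)$. Give $2r$ indices to each of $G_2,\dots,G_q$. Give the remaining indices, at least $r$ of them, to $G_1$. Set $\pi_i=1/|G_s|$ on $G_s$.

Let $f_s$ be the normalized indicator vector of $G_s$. For $s\ge2$, let $f_s'$ be obtained from $f_s$ by changing the sign of half its nonzero entries. Choose $\varphi\in(0,\pi/4]$ with $\sin^2\varphi\cos^2\varphi=w$. The vectors
$$v_s=\sin\varphi\,f_s+\cos\varphi\,f_{s+1}',\qquad 1\le s<q,$$
are orthonormal. So $\Pi=I-\sum_sv_sv_s^\top$ is a projector of rank $m$, and it satisfies (1) and (2).

We have $1-\Pi_{ii}\le\sin^2\varphi\le1/2$ on $G_1$, and $1-\Pi_{ii}\le1/(2r)\le1/2$ on the other cells. Since $\pi_i\le1/r\le4\theta$, property (3) follows.

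Factor $\Pi=V^\top V$ and clone one column to reach $n$ columns. Keep the copies in the same cell and divide the weight $\pi_i$ equally among them. All three properties are preserved. ∎

**The weights.** Fix an integer $p\in[2,q]$ and a number $u\in(0,1]$, both to be chosen below. Put
$$w=2^{-9}u,\qquad \delta^2=\frac{16w}{\zeta p^3}.$$
Then $(p\delta)^2\le64w\le1/8$, and hence $p\delta^2\le1/16$.

Take $V$ from Lemma B.2. Group the cells, from the left, into $\lfloor q/p\rfloor$ runs of $p$ consecutive cells. Assign the values $1,1+\delta,\dots,1+(p-1)\delta$ to the cells of each odd run, and the same values in reverse order to each even run. Leftover cells repeat the last value. Let $a_i\in[1,2]$ be the value of the cell containing $i$, and set
$$A=\operatorname{diag}(a_i),\qquad W=VA^{1/2}.$$
Then $F=VAV^\top$ lies between $I$ and $2I$.

**The defect.** Properties (1) and (2) give $\mathcal E_\Pi(a)\le qw\delta^2\le qw/(16p)$. Since $FW-WA=-VA(I-\Pi)A^{1/2}$, identity (3.2) gives
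$$\|FW-WA\|_F^2\le2\mathcal E_\Pi(a). \tag{B.4}$$
By (B.1),
$$\frac\Delta m\le2\theta w\delta^2=\frac{256\,\theta^2w^2}{p^3}\le\frac{\theta^2u^2}{p^3}. \tag{B.5}$$

**The distance.** Let $W'$ be localized, and use the notation of Section B.1. Define the costs of cutting and of flattening by
$$X=\sum_{i<j:\ \kappa_i'\ne\kappa_j'}\Pi_{ij}^2,\qquad Y=\sum_i\Pi_{ii}(a_i-\bar\kappa_i)^2.$$

We first bound both from above. Let $\tilde V$ have columns $Q_iV_i$. Lemma B.1 and $a_i\ge1$ give $\|V-\tilde V\|_F^2\le\eta$. The argument used there for $\tilde W$ gives $\|\tilde V\|_{\rm op}\le1$. Thus $\|\Pi-\tilde V^\top\tilde V\|_F\le2\sqrt\eta$. The entries of $\tilde V^\top\tilde V$ vanish whenever $\kappa_i'\ne\kappa_j'$, so
$$X\le2\eta.$$
Lemma B.1 and (B.4) also give
$$Y\le\|W(A-\bar K)\|_F^2\le98\eta+4\mathcal E_\Pi(a)\le98\eta+\frac{qw}{4p}.$$

For the lower bound, draw one index $i_s$ from each cell $G_s$, independently and with law $\pi$. Properties (1) and (3) give
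$$X+Y\ge\mathbb E\Big[w\sum_{s<q}\mathbf 1\{\kappa'_{i_s}\ne\kappa'_{i_{s+1}}\}+\zeta\sum_s(a_{i_s}-\bar\kappa_{i_s})^2\Big].$$
Each run contributes at least $w$ inside the expectation. This is clear if $\kappa'_{i_s}$ changes within the run. Otherwise $\bar\kappa_{i_s}$ is constant on the run, and the second sum contributes at least
$$\zeta\delta^2\,\frac{p(p^2-1)}{12}\ge\frac{\zeta\delta^2p^3}{16}=w.$$
There are at least $q/(2p)$ runs. Therefore $qw/(2p)\le100\eta+qw/(4p)$, that is, $\eta\ge qw/(400p)$. By (B.2),
$$d(W,W')^2\ge\frac1{409600}\cdot\frac{\theta u}p. \tag{B.6}$$

**The parameters.** Let $p_*=(\theta^2/\varepsilon)^{1/3}$, and choose $p$ and $u$ as follows.

| Case | $p$ | $u$ | Lower bound on $\theta u/p$ |
|---|---|---|---|
| $p_*\le2$ | $2$ | $1$ | $\theta/2$ |
| $2<p_*\le q$ | $\lceil p_*\rceil$ | $1$ | $(\theta\varepsilon)^{1/3}/2$ |
| $p_*>q$ | $q$ | $(q/p_*)^{3/2}$ | $(q\varepsilon)^{1/2}$ |

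In each case $u^2/p^3\le p_*^{-3}$, so (B.5) gives $\Delta\le\varepsilon m$. Since $q\ge k$, each case also has $\theta u/p\ge h^2/2$, where $h=h(m,n,\varepsilon)$. Then (B.6) gives $d(W,W')\ge h/906$.

Finally, take whichever of the chain and the tilted pairs has the larger lower bound. Since
$$\max\{h/906,\ \sqrt\varepsilon/39\}\ge(h+\sqrt\varepsilon)/945,$$
Theorem 2 follows. ∎

## C. The ReLU Model

We use the Berry–Esseen theorem in the following form (Shevtsova, 2010). If the $X_j$ are independent and centered, with total variance $\tau^2>0$, then the Kolmogorov distance between $\sum_jX_j$ and $N(0,\tau^2)$ is at most $0.56\,\tau^{-3}\sum_j\mathbb E|X_j|^3$.

*Proof of Corollary 5.* Put $A=GM$ and $\delta_i=(x_i-z_i)\mathbf 1\{z_i>0\}$.

**Stationarity.** The integrand $(x_i-\operatorname{ReLU}(z_i))^2$ is differentiable in $z_i$ unless $z_i=0$ and $x_i\ne0$. That event has probability zero, because $A_{ii}=u_i>0$. By dominated convergence, $L$ is differentiable in $(A,b)$, with
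$$\partial L/\partial A_{ij}=-2I_i\,\mathbb E[\delta_ix_j],\qquad \partial L/\partial b_i=-2I_i\,\mathbb E\delta_i.$$
Fix $i$, and let $y_j=\mathbb E[\delta_ix_j]$. Row $i$ of $\Psi$ is then $-2I_ig_i\,y^\top$. Stationarity in $b_i$ and $g_i$ gives $\mathbb E\delta_i=0$ and $y\perp Me_i$. Hence $\mathbb E[\delta_iz_i]=0$, and so $y_i=\rho_i$.

We claim that there is $\beta\ge\rho_i$ with
$$\big\|y-\beta(e_i-Me_i/\kappa_i)\big\|\le\sigma(2+u_i)\mu_i. \tag{C.1}$$
Given the claim, Theorem 3 with $\beta_i=-2I_ig_i\beta$ proves the first inequality of the corollary. The second follows because the terms $\ell_i-D_i$ are nonnegative and sum to $\varepsilon m$.

If $\mu_i=0$, then $y_j=0$ for $j\ne i$ by independence, and $y_i=0$ because $y\perp Me_i$. So $\beta=0$ works. From now on assume $\mu_i>0$, and write
$$u=u_i,\qquad \alpha=\max_{j\ne i}|A_{ij}|=u\mu_i,\qquad v=b_i+\sum_{j\ne i}A_{ij}x_j,\qquad \tau^2=\operatorname{Var}v=\sigma^2\sum_{j\ne i}A_{ij}^2.$$

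**Averaging over the feature.** Define
$$\psi(t)=\mathbb E\big[((1-u)x_i-t)\,\mathbf 1\{ux_i+t>0\}\big].$$
Since $\mathbb E\delta_i=0$, we have $y_j=\operatorname{Cov}(\psi(v),x_j)$ for $j\ne i$. The function $\psi$ is continuous and piecewise smooth, with
$$\psi'(t)=\begin{cases}0,&t<-u,\\-(1-S)(1+t/u+t/u^2),&-u<t<0,\\-1,&t>0.\end{cases}$$
We take $\psi'$ right-continuous. It jumps from $0$ to $(1-S)/u$ and then decreases to $-1$, so its total variation is at most $1+2/u$.

**Comparing with a Gaussian.** Let $x^*$ be independent of $x$, with density $\sigma^{-2}\,\mathbb E[(x_j-\mathbb Ex_j)\mathbf 1\{x_j>t\}]$ on $[0,1]$. This is the zero-bias construction of Goldstein and Reinert (1997). By Fubini's theorem, $\operatorname{Cov}(f(x_j),x_j)=\sigma^2\,\mathbb Ef'(x^*)$ for every Lipschitz $f$. Conditioning on the other coordinates gives, for $j\ne i$,
$$y_j=\sigma^2A_{ij}\,\mathbb E\psi'(v_j^*),\qquad v_j^*=v+A_{ij}(x^*-x_j).$$

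Let $Z$ be Gaussian with the mean and variance of $v$. The centered summands of $v$ are bounded by $\alpha$, so $v$ is within Kolmogorov distance $0.56\,\alpha/\tau$ of $Z$. Since $|v_j^*-v|\le\alpha$, the Kolmogorov distance from $v_j^*$ to $Z$ is at most
$$\Big(0.56+\frac1{\sqrt{2\pi}}\Big)\frac\alpha\tau\le\frac\alpha\tau.$$
Put $\chi=\mathbb E\psi'(Z)$, which does not depend on $j$. Integration by parts gives $|\mathbb E\psi'(v_j^*)-\chi|\le(1+2/u)\alpha/\tau$. Therefore
$$\sum_{j\ne i}(y_j-\sigma^2\chi A_{ij})^2\le\sigma^2(1+2/u)^2\alpha^2=\sigma^2(2+u)^2\mu_i^2.$$
So $y$ is within $\sigma(2+u)\mu_i$ of the plane spanned by $e_i$ and $Me_i$.

**Identifying the coefficient.** The orthogonal projection of $y$ onto this plane is orthogonal to $Me_i$, because $y$ is. It therefore has the form $\beta(e_i-Me_i/\kappa_i)$. It also has the same $i$th coordinate as $y$, so $\beta(1-D_i)=\rho_i$. Since $0<D_i<1$, we get $\beta\ge\rho_i$. This proves (C.1). ∎

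## D. Related Work

- **Scherlis et al. (2022), Capacity.** They prove the capacity bound and characterize equality by a block-semi-orthogonal form. They also study losses expressed through capacities, and argue that saturation holds at the optimum when the loss is decreasing. Corollary 4 reaches that conclusion at every critical point with nonzero columns, for losses that depend non-degenerately on the capacities alone.

- **Ivanov et al. (2026), Spectral Superposition.** They express saturation through the frame operator and per-feature spectral measures. The decomposition $\Delta=\sum_i(\ell_i-D_i)$ is theirs and is our starting point. Their perturbative appendix bounds the leverage of high-slack features and shows that narrow spectral support implies small slack. Theorem 1 adds a global conclusion: a single nearby matrix in which all features are exactly localized.

- **Glebsky (2010), Filonov and Kachkovskiy (2010), Bansil and Kachkovskiy (2026), Almost Commuting Matrices.** The first two papers bin the spectrum of one matrix and discard off-diagonal blocks of the other. Bansil and Kachkovskiy show that self-adjoint contractions $X,Y$ lie within $5\|[X,Y]\|^{1/3}$ of a commuting pair $X',Y'$ with $[X,X']=0$, in normalized Hilbert–Schmidt norm. They also show that $1/3$ is optimal under this constraint. Our $\varepsilon^{1/6}=(\sqrt\varepsilon)^{1/3}$ is the same exponent, appearing for the pair $(K,P)$. Their statement does not imply ours: here $K$ may be arbitrarily ill conditioned, $P$ must remain a projector of rank $m$, and errors are normalized by $m$ rather than $n$. The dependence on $k$ produces the other three regimes.

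- **Benedetto and Fickus (2003), Casazza et al. (2010), Maslouhi and Okoudjou (2022), Frame Theory.** Localized frames are called eigenframes by Maslouhi and Okoudjou. Benedetto and Fickus identify the unit-norm ones as the critical points of the frame potential, and Corollary 4 is an analogue with free norms. Casazza et al. study gradient descent on that potential and nearly orthogonally partitionable frames.

- **Cowsik et al. (2024), Large Toy Models.** They analyze an untied ReLU autoencoder using statistical permutation symmetry and a Gaussian description of interference. Corollary 5 uses the Gaussian idea with an explicit error term and without symmetry.

- **Ivanitskiy et al. (2026), Tajfar and Tajfar (2026), Recent Theory.** The former prove support recovery for nearly tight, low-coherence dictionaries. The latter bound the change in regularized dimensionality under perturbations of the weights. We treat the inverse problem of recovering the geometry of the weights from their dimensionality.
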